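# ON THE TOPOLOGY OF THE SET OF EMBEDDINGS OF A SYMMETRIC MATRIX AND OF REAL LINEAR SPACES ON TWO QUADRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real diagonal matrices $\Lambda$ and $\Delta$, the theorem of Fan and Pall decides whether $\mathcal C=\{Y\in\mathbb R^{n\times p}: Y^TY=I_p,\ Y^T\Lambda Y=\Delta\}$ is empty. We determine $\mathcal C$ up to diffeomorphism when $\Lambda$ and $\Delta$ have no common eigenvalue. It is the product of two Stiefel manifolds with prescribed staircase patterns of zeros, and it is $(r-1)$-connected exactly when interlacing holds with a margin of $r$ eigenvalues. The set $\mathcal C$ is a special case of the set of $p$-dimensional subspaces on which two real quadratic forms vanish, the real Fano variety of an intersection of two quadrics. Our main theorem is a closed formula for all mod 2 Betti numbers of this variety. It holds for every $p$ and every real symmetric pencil whose eigenvalues are distinct and include a real one. If the pencil has least index $\mu$ and $c$ pairs of nonreal eigenvalues, these Betti numbers add up to the coefficient of $z^p$ in $(1+4z)^{\mu-c}(1+2z)^c$. For the same pencils we decide when the Fano variety attains Smith's upper bound.

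**Key words.** matrix embedding, eigenvalue interlacing, Stiefel manifold, symmetric pencil, intersection of quadrics, Fano variety, Betti numbers

**AMS subject classifications.** 15A22, 15A42, 14P25, 57R19

## 1. Introduction.

A problem in atomic chemistry led Borsdorf [4] to the set

$$\mathcal C=\{Y\in\mathsf{St}(n,p): Y^T\Lambda Y=\Delta\},\qquad \mathsf{St}(n,p)=\{Y\in\mathbb R^{n\times p}:Y^TY=I_p\},$$

where $\Lambda=\operatorname{diag}(\lambda_1\le\dots\le\lambda_n)$ and $\Delta=\operatorname{diag}(\delta_1\le\dots\le\delta_p)$. By Fan and Pall [11], $\mathcal C$ is nonempty if and only if $\lambda_i\le\delta_i\le\lambda_{i+n-p}$ for all $i$. Borsdorf constructs a point of $\mathcal C$ by splitting the data into interlacing pairs of smaller matrices. He then optimizes over $\mathcal C$ by working on a larger manifold, and observes that different starting points lead to different stationary points. The shape of $\mathcal C$ itself is left open.

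We first determine this shape, assuming that $\Lambda$ and $\Delta$ have no common eigenvalue. We then turn to a larger problem. A matrix $Y$ lies in $\mathcal C$ exactly when the quadratic forms $I_n\oplus(-I_p)$ and $\Lambda\oplus(-\Delta)$ both vanish on its graph. So $\mathcal C$ is the real part of a *Fano variety* $F_p$, the variety of $p$-dimensional subspaces of $\mathbb C^N$ that are isotropic for two forms. We compute the mod 2 homology of this real part for all $N$ and $p$, provided that the pencil of the two forms has distinct eigenvalues, at least one of them real. The first condition says that the intersection of the two quadrics is smooth [19]. The second is automatic for odd $N$ and excludes one deformation class for each even $N$.

The rational cohomology of the complex varieties $F_p$ was found by Chen, Vilonen and Xue [8], [9]. Ji and Suzuki [14] recently obtained their motivic classes for $p\le2$. Over the reals, Krasnov [15] classified the pencils up to deformation, and Ji and Suzuki [13] studied the existence of real points and rationality. The real topology is well understood for $p=1$; see [18], [1], [16]. It is also accessible when $N-2p$ is very small. For $N-2p\le2$ the variety is empty, finite or a complex torus [19]. For $N-2p=4$ it is a moduli space of rank two bundles [10], [3], whose real Betti numbers come from gauge theory [17], [2], [6]. We know of no earlier computation for general $N$ and $p$.

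Section 2 treats $\mathcal C$, and section 3 states the general formula. In section 4 we let two eigenvalues collide, which gives a recursive upper bound. Section 5 provides a tool for showing that this bound is attained. The proof is completed in section 6, where a variant of Borsdorf's splitting supplies the lower bound. Section 7 contains consequences and examples.

All homology and cohomology groups have coefficients in $\mathbb F_2$. We write $\mathcal P(M)=\sum_i\dim H_i(M)\,q^i$, and $\beta(M)$ for the value of this polynomial at $q=1$. Inequalities between polynomials are coefficientwise. We use *Smith's inequality* [5, Chapter III]: if a finite 2-group acts smoothly on a compact manifold $M$ with fixed set $M_0$, then $\beta(M_0)\le\beta(M)$.

## 2. The Set of Embeddings.

In sections 2.1 and 2.2 we assume that $\lambda_j\ne\delta_i$ for all $i,j$. Repeated entries within $\Lambda$ or within $\Delta$ are allowed.

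**2.1. Deformation Into a Product.** For distinct $\delta_i$ the next lemma also follows from [4, Lemmas 4.1 and 5.2].

LEMMA 2.1. *At every point of $\mathcal C$, the derivative of $Y\mapsto(Y^TY,Y^T\Lambda Y)$ maps onto the pairs of symmetric matrices.*

*Proof.* A symmetric pair $(M_1,M_2)$ orthogonal to the image satisfies $YM_1+\Lambda YM_2=0$. Multiplication by $Y^T$ gives $M_1=-\Delta M_2$, so $M_2$ commutes with $\Delta$. Hence $\Lambda(YM_2)=(YM_2)\Delta$. The spectra are disjoint, so $YM_2=0$ and $M_1=M_2=0$. □

Define the *staircase manifolds*

$$\begin{aligned}\mathsf{St}_-&=\{U\in\mathsf{St}(n,p): u_{ji}=0\text{ whenever }\lambda_j>\delta_i\},\\ \mathsf{St}_+&=\{V\in\mathsf{St}(n,p): v_{ji}=0\text{ whenever }\lambda_j<\delta_i\}.\end{aligned}$$

THEOREM 2.2. *If $\Lambda$ and $\Delta$ have no common eigenvalue, then $\mathcal C$ is diffeomorphic to $\mathsf{St}_-\times\mathsf{St}_+$.*

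*Proof.* A common shift makes $\Lambda$ and $\Delta$ positive definite without changing $\mathcal C$. For $0<\sigma\le1$ put

$$\theta_{ji}(\sigma)=\arctan\big((\lambda_j/\delta_i)^{1/(2\sigma)}\big).$$

This function extends smoothly to $\sigma=0$, with value $0$ if $\lambda_j<\delta_i$ and $\pi/2$ otherwise. For $Z\in\mathbb R^{n\times p}$ let

$$U=[z_{ji}\cos\theta_{ji}],\qquad V=[z_{ji}\sin\theta_{ji}],\qquad \Phi(Z,\sigma)=(U^TU-I_p,\ V^TV-I_p).$$

The zero set of $\Phi$ is compact, since $\|Z\|_F^2=2p$ on it. We claim that the partial derivative $\Phi_Z$ is surjective at every zero.

For $\sigma>0$ the map $Z\mapsto U$ is invertible and $V=\Lambda^{1/(2\sigma)}U\Delta^{-1/(2\sigma)}$. Up to linear changes, the equations $\Phi=0$ are therefore $U^TU=I_p$ and $U^T\Lambda^{1/\sigma}U=\Delta^{1/\sigma}$. Lemma 2.1 gives the claim, and the zero set at $\sigma=1$ is a copy of $\mathcal C$.

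For $\sigma=0$ the matrices $U$ and $V$ consist of complementary entries of $Z$, and the zero set is $\mathsf{St}_-\times\mathsf{St}_+$. If $R$ is upper triangular, then $UR$ has the prescribed zeros of $U$. The derivative of $U^TU$ in this direction is $R+R^T$, an arbitrary symmetric matrix. Lower triangular matrices do the same for $V$. This proves the claim.

The usual continuation equation

$$\frac{dZ}{d\sigma}=-\Phi_Z^{+}\,\Phi_\sigma, \tag{2.1}$$

where $+$ denotes the pseudoinverse, is thus smooth near the zero set and preserves it. By compactness, solutions on the zero set exist on all of $[0,1]$. The flow from $\sigma=0$ to $\sigma=1$ is the required diffeomorphism. □

**2.2. Homology and Components.** Let $k_i$ be the number of $\lambda_j$ below $\delta_i$, and put

$$d_i=k_i-i,\qquad \bar d_i=n-p-1-d_i.$$

The Fan–Pall conditions say that these $2p$ integers are nonnegative.

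COROLLARY 2.3. *Suppose that $\Lambda$ and $\Delta$ have no common eigenvalue and that $\mathcal C\neq\emptyset$.*

(i) *$\mathcal P(\mathcal C)=\prod_{i=1}^p(1+q^{d_i})(1+q^{\bar d_i})$. In particular, a smooth function on $\mathcal C$ whose stationary points are nondegenerate has at least $4^p$ of them.*

(ii) *For $1\le r\le n-p$, the set $\mathcal C$ is $(r-1)$-connected if and only if $\lambda_{i+r}<\delta_i<\lambda_{i+n-p-r}$ for all $i$.*

(iii) *If $\kappa$ of the integers $d_i,\bar d_i$ are zero, then $\mathcal C$ has $2^\kappa$ components. They are distinguished by the signs of the minors $\det Y(1{:}i,\,1{:}i)$ for $d_i=0$ and $\det Y(n-p+i{:}n,\,i{:}p)$ for $\bar d_i=0$.*

*Proof.* Choose the columns of $U\in\mathsf{St}_-$ from left to right. The $i$th column is a unit vector in the orthogonal complement of the earlier columns in $\mathbb R^{k_i}$. These complements form a stably trivial vector bundle of rank $d_i+1$, whose top Stiefel–Whitney class therefore vanishes. So $\mathsf{St}_-$ is an iterated sphere bundle with fibres $S^{d_i}$, and every Gysin sequence splits. Going from right to left gives the same for $\mathsf{St}_+$, with fibres $S^{\bar d_i}$. Together with the Morse inequalities this proves (i).

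The inequalities in (ii) say that all $2p$ spheres have dimension at least $r$. This is sufficient by the homotopy sequences of the bundles, and necessary by (i).

Suppose that $d_i=0$ and that the first minor in (iii) vanishes. Then some unit vector $x$ in the span of the first $i$ columns of $Y$ has its first $i$ entries zero. Hence $\lambda_{i+1}\le x^T\Lambda x\le\delta_i$, contrary to $d_i=0$. The other minors are treated symmetrically. Thus the $\kappa$ signs are constant on components.

For vectors of signs $a$ and $b$, the map $Y\mapsto\operatorname{diag}(a)Y\operatorname{diag}(b)$ preserves $\mathcal C$. It multiplies the minors by $\prod_{l\le i}a_lb_l$ and $\prod_{l\ge i}a_{l+n-p}b_l$, respectively. As $n>p$, the products $a_lb_l$ and $a_{l+n-p}b_l$ can be prescribed freely, in the order $l=1,\dots,p$. So all $2^\kappa$ sign patterns occur, and by (i) there are exactly $2^\kappa$ components. □

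**2.3. Equality in the Interlacing Conditions.** The optimal $\Delta$ in [4] may have $\delta_i=\lambda_i$ or $\delta_i=\lambda_{i+n-p}$. If each of $\Lambda,\Delta$ has distinct entries, such coincidences can be removed. Indeed, the span of the columns $y_1,\dots,y_i$ contains a unit vector $x\in\operatorname{span}(e_i,\dots,e_n)$, and $\lambda_i\le x^T\Lambda x\le\delta_i$. If $\delta_i=\lambda_i$, this forces $y_i=\pm e_i$. Then $\mathcal C$ consists of two copies of the set obtained by deleting the common entry. The other case is symmetric.

## 3. Common Isotropic Subspaces.

**3.1. Reformulation in Terms of a Pencil.** A *pencil* is a pair $(A,B)$ of symmetric $N\times N$ matrices for which $\det(xA+yB)$ is not identically zero. Its eigenvalues are the zeros of this polynomial in $\mathbb{CP}^1$, and its eigenvectors are the corresponding nonzero null vectors. It is *simple* if it has $N$ distinct eigenvalues. We write $A(v,w)=v^TAw$ and define

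$$F_p=F_p(A,B)=\{L\subset\mathbb C^N:\ \dim L=p,\ A|_L=B|_L=0\}.$$

For a real pencil, complex conjugation $\tau$ acts on $F_p$. Its fixed set $F_p^\tau$ is the set of real common isotropic subspaces.

For example, let $A=I_n\oplus(-I_m)$ and $B=\Lambda\oplus(-\Gamma)$ with $\Gamma$ real symmetric. A real $A$-isotropic subspace has a basis $\binom YZ$ with $Y^TY=Z^TZ=I_p$, unique up to $\mathsf O(p)$. Hence

$$F_p^\tau=\{(Y,Z)\in\mathsf{St}(n,p)\times\mathsf{St}(m,p):\ Y^T\Lambda Y=Z^T\Gamma Z\}/\mathsf O(p). \tag{3.1}$$

This is the space of common compressions of two matrices, which arises in the comparison problem of [7]. For $m=p$ and $\Gamma=\Delta$ we may normalize $Z=I_p$ and recover $\mathcal C$.

LEMMA 3.1. *For a real or complex pencil, the equations of $F_p$ have surjective derivative at every $L\in F_p$ that contains no eigenvector. No $L\in F_p$ contains an eigenvector of a simple eigenvalue.*

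*Proof.* After a change of basis in the span of $A$ and $B$, we may assume that $A$ is nonsingular. Put $T=A^{-1}B$ and let the columns of $X$ be a basis of $L$. If the derivative of $X\mapsto(X^TAX,X^TBX)$ is not surjective, then $XM_1+TXM_2=0$ for symmetric $M_1,M_2$, not both zero. Thus $M_2\neq0$ and $\ker M_2\subset\ker M_1$. By symmetry, $\operatorname{range}M_1\subset\operatorname{range}M_2$. So $\operatorname{range}(XM_2)$ is a nonzero $T$-invariant subspace of $L$, and it contains an eigenvector.

If $x$ is an eigenvector of a simple eigenvalue of $T$, then $x^TA$ is a corresponding left eigenvector. Hence $x^TAx\ne0$. □

For a simple pencil, $F_p$ is therefore a compact complex manifold of dimension $p(N-2p-1)$, and it is empty if this number is negative. By Ehresmann's theorem, $(F_p,\tau)$ is constant up to equivariant diffeomorphism along paths of simple real pencils. We call two simple real pencils *equivalent* if they are related by such paths, real congruences, and rotations of the pair $(A,B)$.

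**3.2. The Inertia Path.** A simple real pencil is congruent to a direct sum of blocks

$$(\cos\phi,\ \sin\phi)\qquad\text{and}\qquad\left(\begin{bmatrix}0&1\\1&0\end{bmatrix},\ \begin{bmatrix}y&x\\x&-y\end{bmatrix}\right),\quad y>0. \tag{3.2}$$

There is one block of the first kind for each real eigenvalue, and one of the second kind for each pair $x\pm iy$ of nonreal roots of $\det(B-tA)$; see [22]. Let $c$ be the number of these pairs.

Whenever $A\cos\theta+B\sin\theta$ is nonsingular, let $\iota(\theta)$ be its number of negative eigenvalues. Then $\iota(\theta+\pi)=N-\iota(\theta)$. Define the *least index* $\mu=\min\iota$, and choose $\theta_0$ with $\iota(\theta_0)=\mu$.

On $[\theta_0,\theta_0+\pi]$ the function $\iota$ makes $N-2c$ unit steps, one for each real eigenvalue. It goes from $\mu$ to $N-\mu$ and stays between these values. We call this the *inertia path*. It has $s=\mu-c$ downward steps, and a real eigenvalue exists if and only if $N>2\mu$.

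A step between $j$ and $j+1$ has *level* $j$. Let $j_1,\dots,j_s$ be the levels of the downward steps, and put

$$\gamma_j=q^j+q^{N-1-j}.$$

On the full circle the downward steps have the levels $j_i$, the levels $N-1-j_i$, and the levels $\mu,\dots,N-1-\mu$. Hence the list of the $\gamma_{j_i}$ is independent of $\theta_0$, apart from its order.

**3.3. The Betti Numbers.** Let $[z^p]$ denote the coefficient of $z^p$ in a power series. Empty products equal one.

THEOREM 3.2. *Let $(A,B)$ be a simple real pencil with at least one real eigenvalue. Then for every $p\ge0$,*

$$\mathcal P(F_p^\tau)=R_p:=q^{-p^2}\,[z^p]\ \frac{\prod_{i=1}^{s}(1+\gamma_{j_i}z)}{\prod_{j=p}^{\mu}(1-\gamma_jz)}. \tag{3.3}$$

*Consequently,*

$$\sum_{p\ge0}\beta(F_p^\tau)\,z^p=(1+4z)^{\mu-c}(1+2z)^c. \tag{3.4}$$

Formula (3.3) is trivial for $p=0$. For $p>\mu$ both sides vanish, because $s\le\mu$ and a nonsingular form with $\mu$ negative eigenvalues has no real isotropic subspace of dimension $p$. For $p\le\mu$, writing $1+2z=(1-2z)+4z$ gives

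$$R_p(1)=[z^p]\frac{(1+2z)^s}{(1-2z)^{\mu-p+1}}=\sum_l4^l\binom sl\,2^{p-l}\binom c{p-l}. \tag{3.5}$$

So (3.4) follows from (3.3). It remains to prove (3.3) for $1\le p\le\mu$.

## 4. Collision of Two Eigenvalues.

Let $(A',B')$ be a simple real pencil of order $N-2$, with Fano varieties $F'_l$. Suppose that $B'$ is nonsingular with $k$ negative eigenvalues. Fix $p\ge1$ such that

$$d=k-p\ge0,\qquad \bar d=N-1-p-k\ge0.$$

In coordinates $(x,\xi,\eta)\in\mathbb C^{N-2}\times\mathbb C\times\mathbb C$, consider the quadratic forms

$$A=A'(x,x)+2\xi\eta,\qquad B_b=B'(x,x)+\xi^2+b\eta^2, \tag{4.1}$$

and write $F(b)=F_p(A,B_b)$. The new roots of $\det(B_b-tA)$ are $t=\pm\sqrt b$. Choose $\varepsilon>0$ so small that the pencil is simple for all complex $b$ with $0<|b|<2\varepsilon$.

We will divide $F(\varepsilon)$ into three pieces. The model for this is Thaddeus's Morse function on the moduli space of rank two bundles [21], whose restriction to real points was studied in [20].

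**4.1. The Singular Fibre.** Let $E$ be the vector bundle over $F'_{p-1}$ with fibre $L_0^\perp/L_0$ at $L_0$, where $\perp$ refers to $B'$. It has rank $d+\bar d+1$, and $B'$ induces a nondegenerate form on it. At real points this form has $d+1$ negative and $\bar d$ positive eigenvalues.

Using a $\tau$-invariant Hermitian metric, let $E_0$ be the negative spectral subbundle of $\operatorname{Re}B'$. The positive one is $iE_0$. Hence $E=E_0\oplus iE_0$, and $B'$ is real and negative definite on $E_0$. Let $S$ be the sphere bundle of $E_0$. Its fibre is $S^{d+\bar d}$, and $S^\tau$ is an $S^d$-bundle over $F_{p-1}'^{\,\tau}$.

Put $\Sigma=\{L\in F(0): e_\eta\in L\}$ and $G=F(0)\setminus\Sigma$. Up to scaling, $e_\eta$ is the only eigenvector of $(A,B_0)$ whose eigenvalue is not simple. So $G$ is a manifold by Lemma 3.1.

LEMMA 4.1. *The set $\mathcal Z=\{L\in G:\xi|_L=0\}$ is a closed complex submanifold of $G$ of codimension $p$, and is equivariantly homotopy equivalent to $F'_p$. Its complement $\mathcal Q=G\setminus\mathcal Z$ is equivariantly homotopy equivalent to $S$.*

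*Proof.* A point of $\mathcal Z$ is the graph of an arbitrary linear function $\eta$ on a subspace belonging to $F'_p$. Thus $\mathcal Z$ is a vector bundle of rank $p$ over $F_p'$, and its dimension is $p(N-2p-2)$.

Let $L$ be $A$-isotropic with $\xi|_L\neq0$. Then $e_\eta\notin L$, since $A(e_\eta,\cdot)=\xi$. So $\ker\xi|_L$ projects isomorphically to a subspace $L_0\subset\mathbb C^{N-2}$ of dimension $p-1$. Isotropy for $A$ says precisely that $A'|_{L_0}=0$ and

$$L=\{(x,\,0,\,-A'(v,x)):x\in L_0\}+\mathbb C\,\big(v,\,1,\,-\tfrac12A'(v,v)\big), \tag{4.2}$$

where $v$ is unique modulo $L_0$. This subspace is $B_0$-isotropic if and only if

$$B'|_{L_0}=0,\qquad B'(v,L_0)=0,\qquad B'(v,v)=-1.$$

Hence $\mathcal Q=\{v\in E:B'(v,v)=-1\}$. Write $v=v_1+iv_2$ with $v_1,v_2\in E_0$. In the metric $-B'$ the equation becomes $|v_1|^2=1+|v_2|^2$ and $v_1\perp v_2$. Shrinking $v_2$ and rescaling $v_1$ retracts $\mathcal Q$ equivariantly onto $S$. □

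**4.2. The Nearby Fibres.** Let $\mathcal F=\{(L,b):|b|<2\varepsilon,\ L\in F(b)\}$.

LEMMA 4.2. *The set $\mathcal F$ is a complex manifold. The critical set of the function $b$ on $\mathcal F$ is $\Sigma\cong F'_{p-1}$, with normal bundle $E$ and normal Hessian $-2B'$. The fibre $F(\varepsilon)$ contains an equivariant copy of $S$ whose complement is equivariantly diffeomorphic to $G$.*

*Proof.* Away from $\Sigma$, Lemma 3.1 shows that $\mathcal F$ is smooth and $b$ is a submersion. Near $\Sigma$ use (4.2) with $\xi$ and $\eta$ interchanged, taking $v$ in a locally fixed complement of $L_0$. The equations of $\mathcal F$ are, for all $x,x'\in L_0$,

$$\begin{gathered}A'(x,x')=0,\qquad B'(x,x')+A'(v,x)A'(v,x')=0,\\ B'(v,x)+\tfrac12A'(v,v)A'(v,x)=0,\qquad b=-B'(v,v)-\tfrac14A'(v,v)^2.\end{gathered}$$

The set $\Sigma$ is given by $v=0$. There the linearization of the first two equations involves only $L_0$, and it is surjective by Lemma 3.1. The linearization of the third is $v\mapsto B'(v,\cdot)|_{L_0}$, which is surjective with kernel $E$. So these three equations define a manifold in which $\Sigma$ has normal bundle $E$. The fourth expresses $b$ as a function on this manifold, with the stated Hessian.

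Give $\mathcal F$ a $\tau$-invariant Hermitian metric. The gradient flow of the Morse–Bott function $\operatorname{Re}b$ commutes with $\tau$ and preserves $\operatorname{Im}b$. In the compact set $b^{-1}([0,\varepsilon])$, let $D$ consist of the points that converge to $\Sigma$ in backward time. By the stable manifold theorem, $D$ is equivariantly a disc bundle of $E_0$, with boundary $S\subset F(\varepsilon)$. Every other point of $F(\varepsilon)$ reaches $G$ in finite backward time, and every point of $G$ flows forward to $F(\varepsilon)$. This identifies $F(\varepsilon)\setminus S$ with $G$. □

The real codimension of $S$ in $F(\varepsilon)$ is $d+\bar d$, and that of $S^\tau$ in $F(\varepsilon)^\tau$ is $\bar d$. Apply the Thom isomorphism and the exact sequences of the pairs $(G^\tau,\mathcal Q^\tau)$ and $(F(\varepsilon)^\tau,G^\tau)$, and then the Gysin sequence of $S^\tau$. We obtain

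$$\begin{aligned}\mathcal P(F(\varepsilon)^\tau)&\le(1+q^{\bar d})\,\mathcal P(S^\tau)+q^p\,\mathcal P(F_p'^{\,\tau})\\ &\le(1+q^d)(1+q^{\bar d})\,\mathcal P(F_{p-1}'^{\,\tau})+q^p\,\mathcal P(F_p'^{\,\tau}).\end{aligned} \tag{4.3}$$

LEMMA 4.3. *If equality holds throughout (4.3), then*

$$\mathcal P(F(-\varepsilon)^\tau)=\mathcal P(F(\varepsilon)^\tau)-(q^d+q^{\bar d})\,\mathcal P(F_{p-1}'^{\,\tau}).$$

*Proof.* Put $F_\pm=F(\pm\varepsilon)^\tau$ and $W=\mathcal F^\tau\cap b^{-1}([-\varepsilon,\varepsilon])$. Morse–Bott theory for $b$ gives $W\simeq F_+\cup D^\tau$ and $W\setminus D^\tau\simeq F_-$. Here $D^\tau$ is a bundle of $(d+1)$-discs over $\Sigma^\tau$. It has codimension $\bar d$ in $W$ and meets $F_+$ transversally in $S^\tau$.

Equality in (4.3) implies that both maps

$$H_*(S^\tau)\to H_*(D^\tau),\qquad H_*(F_+)\to H_*(F_+,F_+\setminus S^\tau)\cong H_{*-\bar d}(S^\tau) \tag{4.4}$$

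are surjective. The second is Poincaré dual to the restriction $H^*(F_+)\to H^*(S^\tau)$. Therefore $H_*(S^\tau)\to H_*(F_+)$ is injective.

The boundary map of $(W,F_+)$ is thus a composition of two injections,

$$H_*(D^\tau,S^\tau)\to H_{*-1}(S^\tau)\to H_{*-1}(F_+).$$

Hence $\mathcal P(W)=\mathcal P(F_+)-q^d\,\mathcal P(\Sigma^\tau)$.

Next, the map $H_*(W)\to H_*(W,W\setminus D^\tau)\cong H_{*-\bar d}(D^\tau)$ is surjective, because on classes coming from $F_+$ it is the composition of the two maps in (4.4). Hence $\mathcal P(F_-)=\mathcal P(W)-q^{\bar d}\,\mathcal P(\Sigma^\tau)$. □

## 5. The Use of Complex Conjugation.

When $d=\bar d$, the complex points can force equality in (4.3). The argument adapts the theory of conjugation spaces of Hausmann, Holm and Puppe [12]. Parts (i) and (ii) of the lemma below are versions of their results on triples and Thom spaces. We prove them in the form needed here.

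Let $(X,Y)$ be a pair of spaces with an involution $\tau$, and let $H^*_\tau$ denote Borel equivariant cohomology. A class $\alpha\in H^l_\tau(X,Y)$ restricts on the fixed set to

$$\sum_i\alpha_iu^{l-i}\in H^*(X^\tau,Y^\tau)[u],\qquad \alpha_i\in H^i(X^\tau,Y^\tau),\quad\deg u=1.$$

Call the pair *pure* if the truncation

$$\rho_l:H^l_\tau(X,Y)\to\bigoplus_{2i\le l}H^i(X^\tau,Y^\tau),\qquad\alpha\mapsto(\alpha_i)_{2i\le l},$$

is bijective for every $l$. A point and the empty set are pure.

LEMMA 5.1. (i) *If $Y$ and $(X,Y)$ are pure, then $X$ is pure and the connecting maps of $(X^\tau,Y^\tau)$ vanish.*

*Next let $K$ be an equivariant real vector bundle of rank $a+d$ over a pure manifold $X$. Suppose that over $X^\tau$ the eigenbundles $K^+$ and $K^-$ of $\tau$ have ranks $a$ and $d$.*

(ii) *If $a=d$, then $(K,K\setminus X)$ is pure.*

(iii) *If $a=d+1$, then the sphere bundle $S(K)$ is pure and $\mathcal P(S(K)^\tau)=(1+q^d)\mathcal P(X^\tau)$.*

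*Proof.* (i) Let $\partial$ denote the connecting maps. For $y\in H^i(Y^\tau)$ put $\tilde y=\rho_{2i}^{-1}(0,\dots,0,y)$. The class $\partial\tilde y$ has degree $2i+1$, and its coefficients of degree at most $i$ vanish. Purity of $(X,Y)$ gives $\partial\tilde y=0$. Its coefficient of degree $i+1$ is $\partial y$, so $\partial y=0$ as well.

By triangularity, the classes $u^{l-2i}\tilde y$ with $2i\le l$ span $H^l_\tau(Y)$. Since $\partial$ commutes with $u$, it also vanishes in equivariant cohomology. Both long exact sequences therefore break into short ones, and the five lemma shows that $X$ is pure.

(ii) For any $a$, the equivariant Thom class of $K$ restricts on the fixed set to the Thom class of $K^+$ times

$$\omega=u^d+w_1(K^-)u^{d-1}+\dots+w_d(K^-).$$

Multiplication by $\omega$ acts on the coefficients $(\alpha_0,\alpha_1,\dots)$ by a unit triangular map. If $a=d$, the Thom isomorphisms identify $\rho_{l+2d}$ for $(K,K\setminus X)$ with $\rho_l$ for $X$ followed by this map. So it is bijective.

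(iii) The equivariant Euler class of $K$ has degree $2d+1$ and restricts to $w_{d+1}(K^+)\,\omega$. Its truncation is zero. By purity it vanishes, and then so does $w_{d+1}(K^+)$. The Gysin sequences become

$$\begin{gathered}0\to H^l_\tau(X)\to H^l_\tau(S(K))\to H^{l-2d}_\tau(X)\to0,\\ 0\to H^i(X^\tau)\to H^i(S(K)^\tau)\to H^{i-d}(X^\tau)\to0.\end{gathered}$$

Sum the second sequence over $2i\le l$. Truncation maps the first sequence to this sum. On the right-hand terms it induces $\rho_{l-2d}$ followed by the triangular map of $\omega$. The five lemma completes the proof. □

## 6. Proof of the Formula.

**6.1. Reduction to a Smaller Pencil.** The last block of $B_b-tA$ in (4.1) is $\begin{bmatrix}1&-t\\-t&b\end{bmatrix}$. For $b=-\varepsilon$ it is always indefinite, so $\iota=\iota'+1$. For $b=\varepsilon$ the same relation holds, except for a short dip $k+1,k,k+1$ around $\theta=\pi/2$ and the opposite peak.

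LEMMA 6.1. *Consider a simple real pencil with $N>2\mu$ and downward levels $j_1,\dots,j_s$.*

(i) *If $s\ge1$, it is equivalent to a pencil $(A,B_\varepsilon)$ with $k=j_s$, where $(A',B')$ has least index $\mu-1$ and downward levels $j_1-1,\dots,j_{s-1}-1$.*

(ii) *If $c\ge1$, it is equivalent to a pencil $(A,B_{-\varepsilon})$ with $k=\mu$, where $(A',B')$ has least index $\mu-1$ and downward levels $j_1-1,\dots,j_s-1$. The pencil $(A,B_\varepsilon)$ then has least index $\mu$ and downward levels $\mu,j_1,\dots,j_s$.*

*Proof.* (i) The inertia path ends at its maximum, so its last downward step is followed by an upward step. Remove the two corresponding blocks in (3.2) and call the rest $(A',B')$. Its inertia path is obtained by deleting this dip and subtracting one.

Rotate the pair so that $\pi/2$ lies in the dip. The two removed blocks of $B$ are then positive, so $B'$ has $j_s$ negative eigenvalues. For small $\varepsilon$ we can move the two eigenvalues, within the dip, to $t=\pm\sqrt\varepsilon$. A pencil whose second matrix is positive definite is determined up to congruence by its eigenvalues. So we arrive at (4.1).

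(ii) Remove a block of order two and call the rest $(A',B')$. Then $\iota'=\iota-1$. Rotate so that $\pi/2$ lies just after the first step of the path, where $\iota'=\mu$. Move the eigenvalue $x+iy$ of the removed block to $i\sqrt\varepsilon$, staying in the upper half plane and avoiding the other eigenvalues. By (3.2) we arrive at $(A,B_{-\varepsilon})$. Passing to $B_\varepsilon$ inserts a dip at level $\mu$. □

In both cases $(A',B')$ has a real eigenvalue. Moreover $\mu\le k\le N-1-\mu$, so section 4 applies for $1\le p\le\mu$. Let $R_p^+$ and $R'_p$ be the expressions (3.3) for $(A,B_\varepsilon)$ and $(A',B')$. In case (ii), let $R_p^-$ be that for $(A,B_{-\varepsilon})$.

LEMMA 6.2. *For $1\le p\le\mu$,*

$$R_p^+=(1+q^d)(1+q^{\bar d})R'_{p-1}+q^pR'_p. \tag{6.1}$$

*In case (ii) we also have $R_p^-=R_p^+-(q^d+q^{\bar d})R'_{p-1}$.*

*Proof.* Write the fraction in $R_p^+$ as $(1+\gamma_kz)f(z)$. The polynomials $\gamma'_j$ for order $N-2$ satisfy $\gamma'_{j-1}=\gamma_j/q$. Therefore

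$$R'_{p-1}=q^{-p^2+p}[z^{p-1}]f,\qquad R'_p=q^{-p^2-p}[z^p](1-\gamma_pz)f.$$

It follows that $R_p^+-q^pR_p'=q^{-p}(\gamma_p+\gamma_k)R'_{p-1}$. Now $q^{-p}\gamma_p=1+q^{d+\bar d}$ and $q^{-p}\gamma_k=q^d+q^{\bar d}$, which gives (6.1). The second identity follows from $R_p^-=q^{-p^2}[z^p]f$. □

**6.2. Completion of the Proof.**

*Proof of Theorem 3.2.* We argue in four steps.

*Step 1. If $c=0$, then $\mathcal P(F_p^\tau)\le R_p$.* We may assume $1\le p\le\mu$, so that $s=\mu\ge1$. The assertion follows by induction on $N$ from Lemma 6.1(i), (4.3) and (6.1).

*Step 2. If $c=0$ and $N=2\mu+1$, then every $F_p$ is pure and (3.3) holds.* We use induction on $\mu$. The variety $F_0$ is a point, and $F_p$ is empty for $p>\mu$ by its dimension. For $1\le p\le\mu$ apply Lemma 6.1(i). All steps have level $\mu$, so $k=\mu$ and $d=\bar d=\mu-p$. By induction, $F'_{p-1}$ and $F'_p$ are pure.

The bundle $E_0$ has rank $2d+1$ and its fixed part has rank $d+1$. By Lemma 5.1(iii), $S$ is pure and the second inequality in (4.3) is an equality. By Lemma 4.1, $\mathcal Q$ and $\mathcal Z$ are pure.

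The normal bundles of $\mathcal Z\subset G$ and $S\subset F(\varepsilon)$ have real ranks $2p$ and $2d$, with fixed parts of ranks $p$ and $d$. By Lemma 5.1(ii) and excision, the pairs $(G,\mathcal Q)$ and $(F(\varepsilon),G)$ are pure. Two applications of Lemma 5.1(i) show that $F(\varepsilon)$ is pure and that the first inequality in (4.3) is an equality. Now (6.1) gives (3.3).

*Step 3. If $c=0$, then (3.3) holds.* We use a variant of the splitting into interlacing pairs in [4, section 2.3]. Take the pencil in diagonal form, so that each coordinate belongs to one step of the inertia path. Group the coordinates by the levels $j=\mu,\dots,N-1-\mu$ of their steps.

The steps of level $j$ alternate in direction, and the first and last are upward. If $s_j$ of them are downward, their coordinates carry a simple pencil of order $2s_j+1$ whose index alternates between $s_j$ and $s_j+1$. Step 2 applies to its Fano varieties $F^{(j)}_l$. Also $\sum_js_j=\mu$.

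Let $\{\pm1\}^{N-2\mu}$ act on $\mathbb R^N$, with one sign for each group of coordinates. This action preserves both forms. A subspace is invariant exactly when it is a direct sum of subspaces taken from the separate groups. So the fixed set in $F_p^\tau$ is

$$\bigsqcup_{\sum_j p_j=p}\ \prod_j\big(F^{(j)}_{p_j}\big)^\tau.$$

Smith's inequality, Step 2 and (3.5) give

$$\beta(F_p^\tau)\ \ge\ [z^p]\prod_j(1+4z)^{s_j}=4^p\binom\mu p=R_p(1).$$

The coefficientwise inequality of Step 1 is therefore an equality.

*Step 4. The general case.* We use induction on $c$. Let $c\ge1$ and $1\le p\le\mu$, and apply Lemma 6.1(ii). Both $(A',B')$ and $(A,B_\varepsilon)$ have a real eigenvalue and $c-1$ nonreal pairs, so (3.3) holds for them. By (6.1), equality holds throughout (4.3). Lemmas 4.3 and 6.2 now give $\mathcal P(F(-\varepsilon)^\tau)=R_p^-$. □

## 7. Consequences and Examples.

**7.1. Common Compressions.** The pencil behind (3.1) has $c=0$, so (3.4) gives the following.

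COROLLARY 7.1. *Let $\Lambda$ and $\Gamma$ be real symmetric matrices whose eigenvalues, taken together, are distinct. Let $\mu$ be the largest order of a common compression. Then the space (3.1) has total mod 2 Betti number $4^p\binom\mu p$.*

**7.2. Maximality.** A real variety $F$ is *maximal* if $\beta(F^\tau)=\beta(F)$.

COROLLARY 7.2. *Let $g=\lfloor(N-1)/2\rfloor$ and $1\le p\le g$. For a simple real pencil with at least one real eigenvalue, $F_p$ is maximal if and only if all eigenvalues are real and $\mu=g$.*

*Proof.* Simple complex pencils form a connected set, so $\beta(F_p)$ depends only on $N$ and $p$. We compute it for a real pencil with $c=0$ and $\mu=g$. Lemmas 6.1(i), 4.1 and 4.2 give

$$\beta(F_p)\le2\beta(S)+\beta(F_p')\le4\beta(F'_{p-1})+\beta(F'_p).$$

Since $F_0$ is a point and $F_l=\emptyset$ for $l>g$, induction yields $\beta(F_p)\le4^p\binom gp$. Smith's inequality and (3.4) give the reverse bound. For any pencil as in the statement we have $\mu\le g$. The coefficient of $z^p$ in (3.4) then equals $4^p\binom gp$ exactly when $c=0$ and $\mu=g$. □

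**7.3. Examples.** Let $\Lambda=\operatorname{diag}(1,\dots,6)$ and $p=2$. Theorem 2.2 gives these solution sets.

| $\Delta$ | $\mathcal C$ |
|---|---|
| $\operatorname{diag}(3.3,\,3.6)$ | $\mathsf{SO}(3)\times\mathsf{SO}(3)$ |
| $\operatorname{diag}(2.5,\,4.5)$ | $S^1\times S^2\times S^1\times S^2$ |
| $\operatorname{diag}(1.5,\,5.5)$ | four copies of $S^3\times S^3$ |

Theorem 3.2 admits several independent checks. For $p=\mu$ it becomes

$$\mathcal P(F_\mu^\tau)=(1+q^{N-1-2\mu})^c\prod_{i=1}^s(1+q^{j_i-\mu})(1+q^{N-1-\mu-j_i}).$$

A simple pencil belonging to a nonempty set $\mathcal C$ has $c=0$, $\mu=p$ and $j_i=p+d_i$, so we recover Corollary 2.3(i). For $N=5$ and $\mu=2$ we recover the classical counts of 16, 8 or 4 real lines on a quartic del Pezzo surface. For $p<\mu$ the constant term of (3.3) is one, so $F_p^\tau$ is connected, as also follows from [13, Theorem 1.1].

Finally, let $N=9$, $p=2$, $c=0$ and $\mu=4$. The real lines on this intersection of two quadrics in $\mathbb{RP}^8$ form a manifold with Poincaré polynomial

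$$1+q+11q^2+11q^3+48q^4+11q^5+11q^6+q^7+q^8.$$

These coefficients agree with the even Betti numbers of the complex variety given by [14, Theorem 1.2].

## 8. Conclusion.

When $\Lambda$ and $\Delta$ have no common eigenvalue, the feasible set of [4] is a product of two staircase manifolds, and the flow (2.1) parametrizes it. The order of the eigenvalues determines its diffeomorphism type, and explicit minors identify its components. More generally, the inertia path of a simple pencil with a real eigenvalue gives, through (3.3), the mod 2 Betti numbers of all its real Fano varieties.

Two cases are not covered. The first is that of common eigenvalues of $\Lambda$ and $\Delta$ other than those removed in section 2.3. The second is that of simple pencils without real eigenvalues, which by (3.2) form one equivalence class for each even $N$. For them (3.4) is false already when $N=2$, so a different formula is needed.
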